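# The Price of Transitivity in Learning Pairwise Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking by pairwise comparison trains one base learner for each pair of labels. True pairwise probabilities are Łukasiewicz-transitive, but independently trained estimates need not be. We ask how accurate a base learner can be if it guarantees transitivity up to a tolerance $\Delta<1$. For linear utilities on the unit sphere in $\mathbb R^N$ and $n$ examples, we determine the optimal error up to constant factors. With $k=\lceil1/\Delta\rceil$, it is $\sqrt N\,(N\ln n/n)^{1/k}$ if $k\le N-2$, and $n^{-1/(N-1)}$ otherwise. Without the guarantee, error $O(N/n)$ is possible. The exponent thus falls in steps from $1$ to that of the nearest neighbor rule. The steps are explained by an equivalence, valid for every learning problem, between tolerance $1/k$ and the avoidance of cycles on $k+1$ labels by abstention. Finally, if transitivity is required only on noise-free data, the optimal error is $1/(\sqrt n+n\Delta)$ up to a logarithmic factor.

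## 1. Introduction

Label ranking is the task of predicting, for a given instance, an order on a finite set of labels. *Ranking by pairwise comparison* (RPC) reduces this task to binary classification. Each pair of labels has its own learner, which sees only the preferences observed for that pair. The predictions are then combined into a ranking.

Brinker, Fürnkranz and Hüllermeier (2007, Section 4.4.1) noticed a tension in this design. The pairwise probabilities of any distribution on rankings satisfy
$$p_{ih}\ \ge\ p_{ij}+p_{jh}-1, \tag{1}$$
which is transitivity for the Łukasiewicz t-norm. Their analysis of risk minimization treats the learners' outputs as such probabilities, yet independent training does nothing to enforce (1). They suggested repairing the outputs afterwards.

We ask whether the repair can be made unnecessary. *Can a base learner be so designed that its independently trained copies always satisfy (1), at least approximately, and how fast can it then learn?* Such learners exist. The nearest neighbor rule is one, because all its copies consult the same training ranking. It learns linear preferences slowly, however, and one might hope that a little slack in (1) would restore the usual rate.

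Table 1 gives the answer. Every nontrivial guarantee costs at least half of the exponent of the learning curve. A further part is lost each time the tolerance drops below the reciprocal of an integer, until the nearest neighbor rule is optimal. The same rates govern classifiers that may abstain but must never produce a cycle on $m$ labels.

| tolerance $\Delta$ in (1) | or: no cycle on $m$ labels | optimal error |
|---|---|---|
| $\Delta=1$ (no requirement) | $m=2$ | $O(N/n)$ |
| $\frac1k\le\Delta<\frac1{k-1}$, where $2\le k\le N-2$ | $m=k+1$ | $\Theta\big(\sqrt N\,(N\ln n/n)^{1/k}\big)$ |
| $0\le\Delta<\frac1{N-2}$ | $m\ge N$ | $\Theta\big(n^{-1/(N-1)}\big)$ |

Table 1: Learning linear preferences from $n$ uniform examples on the sphere in $\mathbb R^N$

Section 2 defines the problem. Section 3 shows that the two requirements in Table 1 are equivalent. Section 4 proves the rates and then treats guarantees restricted to noise-free data. Earlier work is discussed in Section 5.

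### 1.1 Notation

The labels are $\lambda_1,\dots,\lambda_m$, the training instances are $S=(x_1,\dots,x_n)$, and the query is $x$. We write $[n]=\{1,\dots,n\}$ and $A^c=[n]\setminus A$. Each training instance carries a complete ranking, and $A_{ij}\subseteq[n]$ is the set of examples in which $\lambda_i\succ\lambda_j$.

The orthogonal projection onto a subspace $U$ is $P_U$, and $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. Subscripts show what they depend on.

## 2. Independent Pairwise Learners

### 2.1 Base Learners

A *base learner* maps $S$, $x$ and a set $A\subseteq[n]$ measurably to a number $\mathcal M(A)\in[0,1]$, with $\mathcal M(A^c)=1-\mathcal M(A)$. We suppress $S$ and $x$ in the notation. RPC estimates $p_{ij}$ by $\mathcal M(A_{ij})$.

An *abstaining learner* is a family $\mathcal G$ of subsets of $[n]$, depending on $S$ and $x$, that never contains both $A$ and $A^c$. It outputs $0$ if $A\in\mathcal G$, outputs $1$ if $A^c\in\mathcal G$, and abstains otherwise.

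### 2.2 Transitivity Requirements

Call a sequence $(A_1,\dots,A_r)$ of subsets of $[n]$ *cyclic* if its intersection is empty and its union is $[n]$. These are exactly the sequences $(A_{12},A_{23},\dots,A_{r1})$ that arise from rankings of $r$ labels. Indeed, an orientation of the edges of a cycle extends to a ranking if and only if the edges do not all point the same way round.

A base learner is **$\Delta$-transitive** if its outputs violate (1) by at most $\Delta$, whatever the training rankings are. Equivalently,
$$\mathcal M(A_1)+\mathcal M(A_2)+\mathcal M(A_3)\ \ge\ 1-\Delta\qquad\text{for every cyclic triple.} \tag{2}$$
The condition is the same for all $m\ge3$, and it is vacuous for $\Delta=1$.

An abstaining learner is **$m$-acyclic** if the preferences it predicts on $m$ labels never contain a directed cycle. Equivalently, no sequence of at most $m$ members of $\mathcal G$ is cyclic.

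Both conditions range over all training rankings. This is what an almost sure guarantee requires as soon as noise gives every ranking a positive probability, however small. Section 4.5 considers a weaker requirement.

### 2.3 Linear Preferences

We measure accuracy on noise-free data from linear utilities. Let $N\ge3$, and let $x,x_1,\dots,x_n$ be independent and uniform on the unit sphere of $\mathbb R^N$. The preference between two labels is the sign of $w\cdot x$, where $w\neq0$ is the difference of their utility vectors. Put
$$A(w)=\{\ell: w\cdot x_\ell>0\},\qquad y(w)=\mathbf 1[w\cdot x>0],$$
$$\operatorname{err}(\mathcal M)=\sup_w\ \mathbb E\,|\mathcal M(A(w))-y(w)|,$$
$$\operatorname{err}(\mathcal G)=\sup_w\ \mathbb P\big(\mathcal G\text{ does not output }y(w)\text{ on }A(w)\big).$$
An abstention therefore counts as an error. All our lower bounds hold already for uniformly random $w$.

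Little is gained by giving the pairs different learners or shared randomness. Given such an ensemble with tolerance $\Delta$, average its output over the random seed and over all ordered pairs. Placing a cyclic triple on three random labels shows that the average satisfies (2). By convexity, its error is at most the largest error in the ensemble.

For an acyclic abstaining ensemble, let $\mathcal G$ consist of the sets on which a random pair and seed give output $0$ with probability above $1-1/m$. Placing a cyclic sequence on a random cycle of labels and taking a union bound shows that $\mathcal G$ is $m$-acyclic. By Markov's inequality, the error grows by a factor of at most $m$.

## 3. Transitivity and Acyclicity

The first requirement concerns three labels and real numbers, while the second concerns many labels and discrete outputs. We show that they are equivalent. One direction rests on the usual chaining of triangle inequalities.

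**Lemma 1** *If $\mathcal M$ is $\Delta$-transitive and $(A_1,\dots,A_r)$ is cyclic, then $\sum_i\mathcal M(A_i)\ge1-(r-2)\Delta$.*

**Proof:** Realize the sequence as $(A_{12},\dots,A_{r1})$ by rankings of $r$ auxiliary labels. For $2\le i<r$, condition (2) gives
$$\mathcal M(A_{1,i+1})\le\mathcal M(A_{1i})+\mathcal M(A_{i,i+1})+\Delta .$$
Sum over $i$ and use $\mathcal M(A_{1r})=1-\mathcal M(A_{r1})$. $\square$

For the converse, every abstention has to be replaced by a number, without looking at the other pairs. Let $\mathcal G$ be $(k+1)$-acyclic. Say that a sequence $G_1,\dots,G_r\in\mathcal G$, with $r\geq1$, *brackets* $A$ if
$$G_1\cap\dots\cap G_r\ \subseteq\ A\ \subseteq\ G_1\cup\dots\cup G_r.$$
Let $d(A)$ be the least length of such a sequence, and put $d(A)=k+1$ if there is none of length at most $k$. Define
$$\mathcal M_{\mathcal G}(A)=\frac{d(A)-1}{d(A)+d(A^c)-2}. \tag{3}$$

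**Theorem 1** *Let $k\ge2$ be an integer.*

*(a) Suppose $\mathcal M$ is $\Delta$-transitive and $\gamma=\frac{1-(k-1)\Delta}{k+1}>0$. Then $\mathcal G=\{A:\mathcal M(A)<\gamma\}$ is $(k+1)$-acyclic, and $\operatorname{err}(\mathcal G)\le\operatorname{err}(\mathcal M)/\gamma$.*

*(b) Suppose $\mathcal G$ is $(k+1)$-acyclic. Then $\mathcal M_{\mathcal G}$ is a $(1/k)$-transitive base learner that agrees with $\mathcal G$ wherever $\mathcal G$ does not abstain. In particular, $\operatorname{err}(\mathcal M_{\mathcal G})\le\operatorname{err}(\mathcal G)$.*

**Proof:** (a) On at most $k+1$ members of $\mathcal G$, the values of $\mathcal M$ sum to less than $1-(k-1)\Delta$. By Lemma 1, these members do not form a cyclic sequence. Whenever $\mathcal G$ fails to output the correct value, $\mathcal M$ is off by at least $\gamma$.

(b) First,
$$d(A)+d(A^c)\ge k+2. \tag{4}$$
Otherwise both terms are at most $k$, and concatenating the two bracketing sequences gives a cyclic sequence of at most $k+1$ members of $\mathcal G$. Hence (3) is well defined and is a base learner. If $A\in\mathcal G$, then $d(A)=1$, so $\mathcal M_{\mathcal G}(A)=0$ and $\mathcal M_{\mathcal G}(A^c)=1$.

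Now let $(A_1,A_2,A_3)$ be cyclic. Then $A_2\cap A_3\subseteq A_1^c\subseteq A_2\cup A_3$. Bracketing sequences for $A_2$ and $A_3$ therefore combine into one for $A_1^c$, and
$$d(A_1^c)\le d(A_2)+d(A_3).$$
This also holds, trivially, if a term on the right equals $k+1$.

Put $D=d(A_1)+d(A_2)+d(A_3)$. By symmetry and (4), we have $k+2\le d(A_i)+d(A_i^c)\le D$ for each $i$. Consequently,
$$\sum_{i=1}^3\mathcal M_{\mathcal G}(A_i)\ \ge\ \frac{D-3}{D-2}\ \ge\ 1-\frac1k. \qquad\square$$

The proof compares errors pointwise. It therefore applies to every instance space, input distribution and class of binary targets. In any such problem, a learner with tolerance below $1/(k-1)$ can be converted into one with tolerance $1/k$, at the cost of a constant factor in the error.

## 4. Formal Analysis

By Theorem 1, it is enough to find the optimal error of acyclic learners. We show that it is given by
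$$\rho_k(n)=\begin{cases}\sqrt N\,(N\ln n/n)^{1/k}&\text{if }2\le k\le N-2,\\[2pt] n^{-1/(N-1)}&\text{if }k=N-1.\end{cases}$$
Throughout, "large $n$" means that $n$ exceeds a threshold depending on $N$ and $k$.

### 4.1 Preliminaries

The uniform measure of a cone equals its standard Gaussian measure. We use this together with two other standard facts.

**(F1)** For fixed $x$ and uniform $w$, the density of $w\cdot x$ is at most $C\sqrt N$, and it is at least $c\sqrt N$ on $[-1/\sqrt N,1/\sqrt N]$. Write $w$ as a positive multiple of $v+sx$, where $v$ is a unit vector in $x^\perp$. Then $v$ is uniform, $s$ is symmetric and independent of $v$, and
$$\mathbb P(0<s<t)\ge c\sqrt N\,t\qquad\text{for }0<t\le1/\sqrt N.$$

**(F2)** Consider the sets obtained by applying a fixed Boolean operation to $r$ open halfspaces through the origin. For $n\geq2$, with probability at least $1-1/n$, every such set of measure at least $CrN\ln n/n$ contains a training instance.

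Fact (F2) follows from the $\varepsilon$-net theorem (Blumer et al., 1989). For $\varepsilon\ge8/n$, that theorem bounds the probability of missing some set of measure at least $\varepsilon$ by $2\Pi\,2^{-\varepsilon n/2}$. Here $\Pi$ is the largest number of subsets that the class cuts out of $2n$ points, which is at most $(2n+1)^{rN}$.

### 4.2 Upper Bounds

**Lemma 2** *For $2\le k\le N-1$ and large $n$, there is a $(k+1)$-acyclic learner with error at most $C_k\rho_k(n)$. For $k=N-1$ one can take the nearest neighbor rule, which is $0$-transitive and is $m$-acyclic for every $m$.*

**Proof:** The copies of the nearest neighbor rule jointly output one training ranking, which gives both guarantees. By rotation invariance, the error is the same for all $w$. It thus equals $1/\pi$ times the expected angle between $x$ and its nearest neighbor. A cap of angular radius $a\le\pi$ has measure at least $c_Na^{N-1}$. The expected angle is therefore at most
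$$\int_0^\infty \exp(-c_Nna^{N-1})\,da\le C_Nn^{-1/(N-1)}.$$

Now let $k\le N-2$. For $0<t\le1$, put
$$\mathcal G_t=\{A(w): |w|=1,\ w\cdot x<-t\}.$$
Take $\mathcal G=\mathcal G_t$ if no $k+1$ members of $\mathcal G_t$, with repetitions allowed, cover $[n]$. Take $\mathcal G=\emptyset$ otherwise. This learner is $(k+1)$-acyclic by construction. We show that the second case is rare.

Let $w_0,\dots,w_k$ be unit vectors with $w_i\cdot x<-t$. Let $W$ be their span and $e=P_Wx/|P_Wx|$. Then $w_i\cdot e<-t$ for all $i$. Hence the cone $Q=\{z:w_i\cdot z<0\text{ for all }i\}$ contains
$$\{z:\ z\cdot e\ge1,\ \ |P_{W\cap e^\perp}z|\le t\}.$$
Since $W\cap e^\perp$ has dimension at most $k$, the Gaussian measure of $Q$ is at least $c_kt^k$.

Choose $t=C_k(N\ln n/n)^{1/k}$ with $C_k$ sufficiently large. By (F2), with probability at least $1-1/n$, every such cone contains a training instance. That instance belongs to none of the sets $A(w_i)$, so $\mathcal G=\mathcal G_t$.

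For a fixed unit target $w$, we have $A(-w)=A(w)^c$ almost surely. Thus $\mathcal G_t$ is correct whenever $|w\cdot x|>t$. By (F1), the error is at most $1/n+C\sqrt N\,t$. $\square$

### 4.3 Lower Bounds

We look for $k+1$ targets whose training sets form a cyclic sequence although all of them are negative at $x$. An acyclic learner must fail on one of them. Such targets exist when a suitable cone around $x$ contains no training instance.

To obtain the logarithm in $\rho_k$, we need cones so large that any given one is rarely empty. The next lemma shows that a single target reveals almost nothing about such a cone having been emptied.

**Lemma 3** *Let $2\le k\le N-1$ and let $n$ be large. There are a number $t\le1/\sqrt N$ with $\sqrt N\,t\ge c_k\rho_k(n)$, random vectors $v_0,\dots,v_k$, and a random variable $L\ge0$ with $\mathbb EL=1$, such that:*

*(i) given $(S,x)$, each $v_i$ is a uniform unit vector in $x^\perp$;*

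*(ii) if $L>0$, then $\big(A(v_i-sx)\big)_{i=0}^k$ is cyclic for every $s\in(0,t)$;*

*(iii) $L_i=\mathbb E[L\mid S,x,v_i]$ satisfies $\mathbb EL_i^2\le2$. If $k\le N-2$, then $\mathbb EL_i^2\to1$ as $n\to\infty$.*

**Proof:** Condition on $x$. Independently of $S$, choose a uniformly rotated regular simplex in $x^\perp$, centered at the origin, with unit vertices $v_0,\dots,v_k$. This gives (i). Let $U$ be the $k$-dimensional span of the vertices.

Put $\nu=N-1-k$ and $K=\mathbb E|g|^{k+1}$, where $g$ is standard normal. Define $\Lambda$, $\beta$ and $t$ by
$$\Lambda=\begin{cases}\frac{\nu}{2k}\ln n&\text{if }\nu\ge1,\\ 1&\text{if }\nu=0,\end{cases}\qquad 4Kn\beta^k=\Lambda,\qquad t=\beta/k .$$
If $\nu\ge1$, then $\nu\ge N/(k+2)$. If $\nu=0$, then $N=k+1$. In both cases $t$ has the stated size.

Consider the double cone
$$T_U=\{z:\ |P_Uz|\le\beta\,|z\cdot x|\},$$
and let $p$ be its measure. A normal variable with variance $1$ and any mean falls into $[-a,a]$ with probability at most $a$. Applying this to the $k$ coordinates of $P_Uz$ gives
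$$p\le\beta^k\,\mathbb E|g|^k\le K\beta^k.$$
Define
$$L=(1-p)^{-n}\,\mathbf 1[\text{no training instance lies in }T_U].$$
Then $\mathbb EL=1$.

*Property (ii).* The simplex has inradius $1/k$. For every $z$ we therefore have
$$\max_i v_i\cdot z\ge|P_Uz|/k,\qquad\min_i v_i\cdot z\le-|P_Uz|/k.$$
If $z\notin T_U$, then $|P_Uz|/k>t\,|z\cdot x|$. The numbers $(v_i-sx)\cdot z$ then include both a positive and a negative one. When $L>0$, this applies to every training instance.

*Property (iii).* If $\nu=0$, then $np\le1/4$, and $\mathbb EL_i^2\le\mathbb EL^2=(1-p)^{-n}\le4/3$.

Let $\nu\ge1$. Given $v_i$, let $U'$ be an independent copy of $U$, and let $q$ be the measure of $T_U\cap T_{U'}$. Since $p\le1/2$ for large $n$,
$$\mathbb EL_i^2=\mathbb E\left(\frac{1-2p+q}{(1-p)^2}\right)^{n}\le\mathbb E\,e^{4nq}. \tag{5}$$

To bound $q$, choose a uniform unit vector $u$ in $U'\cap v_i^\perp$, and let $\theta$ be its distance from $U$. Let $z$ be standard Gaussian. Given $z\cdot x$ and $P_Uz$, the variable $u\cdot z$ is normal with variance $\theta^2$. Membership in $T_{U'}$ requires $|u\cdot z|\le\beta|z\cdot x|$. Hence $q\le K\beta^{k+1}/\theta$. Together with $q\le p$, this yields
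$$4nq\le\Lambda\min\{1,\beta/\theta\}.$$

Given $v_i$, the vector $u$ is independent of $U$ and uniform on the unit sphere of $\{x,v_i\}^\perp$. This space has dimension $N-2$, and $U$ meets it in dimension $k-1$. So $\theta^2$ has the Beta distribution with parameters $\nu/2$ and $(k-1)/2$, and $\mathbb P(\theta\le a)\le C_Na^\nu$. Splitting (5) at $\theta=\beta^{3/4}$ gives
$$1\le \mathbb EL_i^2\le\exp(\Lambda\beta^{1/4})+C_N\,n^{\nu/(2k)}\beta^{3\nu/4}.$$
Since $\beta=O((\ln n/n)^{1/k})$, the first term tends to $1$ and the second to $0$. $\square$

### 4.4 Optimal Learning Rates

**Theorem 2** *Let $m\ge3$ and $k=\min\{m,N\}-1$. For large $n$, the infimum of the error over all $m$-acyclic learners lies between $c_k\rho_k(n)$ and $C_k\rho_k(n)$.*

**Proof:** The upper bound is Lemma 2. For the lower bound, let $\mathcal G$ be $m$-acyclic and take the objects of Lemma 3. For $s\in(0,t)$, let $F_i$ be the event $A(v_i-sx)\notin\mathcal G$. By (i), its probability $f(s)$ does not depend on $i$.

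By (ii) and $k+1\le m$, at least one $F_i$ occurs whenever $L>0$. The event $F_i$ is determined by $(S,x,v_i)$. The Cauchy–Schwarz inequality and (iii) now give
$$1=\mathbb EL\le\sum_{i=0}^k\mathbb E[L\,\mathbf 1_{F_i}]=\sum_{i=0}^k\mathbb E[L_i\mathbf 1_{F_i}]\le(k+1)\sqrt{2f(s)}. \tag{6}$$
Thus $f(s)\ge1/(2(k+1)^2)$ for every $s\in(0,t)$.

The correct output for the target $v_i-sx$ is $0$, so $F_i$ is an error. Averaging over a uniform target by means of (F1), we obtain
$$\operatorname{err}(\mathcal G)\ge \frac{c\sqrt N\,t}{2(k+1)^2}\ge c_k\rho_k(n).\qquad\square$$

We can now answer the question of the introduction.

**Theorem 3** *Let $0\le\Delta<1$ and $k=\min\{\lceil1/\Delta\rceil,N-1\}$, where $1/0=\infty$. For large $n$,*
$$c_k\big(1-(k-1)\Delta\big)\,\rho_k(n)\ \le\ \inf_{\mathcal M\ \Delta\text{-transitive}}\operatorname{err}(\mathcal M)\ \le\ C_k\,\rho_k(n).$$

**Proof:** We have $k\ge2$ and $(k-1)\Delta<1$. The lower bound follows from Theorem 1(a) and Theorem 2 with $m=k+1$. If $k=N-1$, the nearest neighbor rule gives the upper bound. Otherwise $1/k\le\Delta$, and we apply Theorem 1(b) to the learner of Lemma 2. $\square$

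In particular, a learning curve $O(n^{-\alpha})$ with $1/(N-1)<\alpha<1$ forces violations of (1) larger than $\alpha$. The same rates hold for squared error, with $\gamma^2$ in place of $\gamma$ in Theorem 1(a).

For fast learners, the violations need neither unusual training instances nor inseparable binary problems.

**Corollary 1** *Fix $N\ge4$ and $\Delta<1$, and suppose $\operatorname{err}(\mathcal M)=o(\sqrt{\ln n/n})$. With probability tending to $1$ over $(S,x)$, there are training rankings of three labels for which all three binary problems are linearly separable and the predictions at $x$ violate (1) by more than $\Delta$.*

**Proof:** Let $V$ be the stated event. Apply Lemma 3 with $k=2$. Let $F_i$ now be the event $\mathcal M(A(v_i-sx))\ge(1-\Delta)/3$, with probability $f(s)$. By (F1), Markov's inequality and the assumption on the error, we can choose $s=s_n\in(0,t)$ with $f(s)\to0$.

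If $L>0$, then $V$ or one of the $F_i$ occurs. Since $V$ is determined by $(S,x)$, the argument for (6) gives
$$1\le\sqrt{\mathbb EL_0^2\;\mathbb P(V)}+3\sqrt{2f(s)}.$$
As $\mathbb EL_0^2\to1$, it follows that $\mathbb P(V)\to1$. $\square$

The corollary covers every base learner that predicts with a separating hyperplane through the origin whenever one exists. By (F2), such a learner has error $O(N\ln n/n)$.

### 4.5 Transitivity on Noise-Free Data

The rankings in Corollary 1 are linearly separable pair by pair, but need not come from common linear utilities. Call $\mathcal M$ *$\Delta$-transitive on noise-free data* if (2) is required only for rankings that do. The relevant triples are $(A(w_1),A(w_2),A(w_3))$, where $w_1+w_2+w_3=0$ and no $w_i$ is orthogonal to a training instance. Under this requirement the steps disappear, but exact transitivity still halves the exponent.

**Theorem 4** *Let $N\ge4$, $n\ge2$ and $0\le\Delta\le1$. The infimum $\varepsilon^*$ of the error over all learners that are $\Delta$-transitive on noise-free data satisfies*
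$$\frac{c_N}{\sqrt n+n\Delta}\ \le\ \varepsilon^*\ \le\ C_N\min\left\{\sqrt{\frac{\ln n}{n}},\ \frac{\ln n}{n\Delta}\right\}.$$

**Proof:** *Upper bound.* Two halfspaces whose normals make an angle $a$ disagree on a set of measure $a/\pi$. So by (F2), with probability at least $1-1/n$, any two unit vectors with the same set $A(\cdot)$ are within distance $\delta=CN\ln n/n$. Call such samples good. We may assume $\delta\le1/4$, since otherwise the constant output $1/2$ suffices.

Put $\eta=\sqrt\delta$ if $\Delta<\sqrt\delta$, and $\eta=0$ otherwise. Let $\sigma=3\delta/(\Delta+\eta)$. With $Z$ standard Gaussian and $\Phi$ the normal distribution function, define
$$\varphi(w)=\mathbb P_Z\big(w\cdot(x+\sigma Z)>0\big)=\Phi\Big(\frac{w\cdot x}{\sigma|w|}\Big).$$
For nonzero $w_i$ with $w_1+w_2+w_3=0$, one of the three events occurs almost surely. Hence $\sum_i\varphi(w_i)\ge1$.

Let $\psi(A)$ be the mean of $\varphi$ over the version space $\{w:|w|=1,\ A(w)=A\}$. If that set has measure zero or the sample is not good, put $\psi(A)=1/2$. Our learner is
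$$\mathcal M=\eta+(1-2\eta)\psi .$$
On samples that are not good, (2) is trivial. On good samples, $|\psi(A(w_i))-\varphi(w_i)|\le\delta/\sigma$, so
$$\sum_i\mathcal M(A(w_i))\ge3\eta+(1-2\eta)(1-3\delta/\sigma)\ge1+\eta-3\delta/\sigma=1-\Delta .$$

For a unit target $w$ and a good sample, the error at $x$ is almost surely at most $\eta+\Phi((\delta-|w\cdot x|)/\sigma)$. By (F1),
$$\operatorname{err}(\mathcal M)\le \frac1n+\eta+C\sqrt N(\delta+\sigma)\le C_N\min\{\sqrt\delta,\ \delta/\Delta\}.$$

*Lower bound.* Let $\varepsilon=\operatorname{err}(\mathcal M)$. Let $R=R(S,x)$ be the mean of $|\mathcal M(A(w))-y(w)|$ over uniform $w$, so that $\mathbb ER\le\varepsilon$.

Choose a uniform unit vector $v\perp x$ and follow the targets $v+sx$ as $s$ increases from $-t$ to $t$. The correct output jumps from $0$ to $1$ at $s=0$. Almost surely, the training set changes one example at a time. We show that each change can raise $\mathcal M$ only slightly.

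Suppose example $\ell$ changes at the target $w^*$. Choose $x'_\ell\in\{x_\ell,-x_\ell\}$ at an acute angle $\theta_\ell$ to $x$. The wedge $\{b:\ b\cdot x<0<b\cdot x'_\ell\}$ has measure $\theta_\ell/(2\pi)$, and the correct output on it is $0$. It therefore contains a vector $b$, orthogonal to no training instance, with $\mathcal M(A(b))\le2\pi R/\theta_\ell$.

For small $a>0$, the training sets just before and just after the change are $A(w^*-ab)$ and $A(w^*+ab)$. The vectors $w^*-ab$, $\,2ab$ and $-(w^*+ab)$ sum to zero. So by (2), the change raises $\mathcal M$ by at most
$$\mathcal M(A(b))+\Delta\le2\pi(R+\Delta)/\theta_\ell .$$
Let $Y$ be the sum of $1/\theta_\ell$ over all examples that change on $[-t,t]$. For each $s\in(0,t)$, almost surely,
$$\mathcal M(A(v+sx))-\mathcal M(A(v-sx))\le2\pi(R+\Delta)\,Y. \tag{7}$$

To bound $\mathbb EY$, represent a training instance by a standard Gaussian vector $gx+g'v+z$ with $z\perp x,v$. It changes on $[-t,t]$ only if $|g'|\le t|g|$. Its angle satisfies $1/\theta\le1/\sin\theta\le1+|g|/|z|$. Since $z$ has dimension $N-2\ge2$, we have $\mathbb E|z|^{-1}\le\sqrt{\pi/2}$. Therefore
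$$\mathbb EY\le nt\,\mathbb E\big[\,|g|+g^2/|z|\,\big]\le3nt .$$

By Markov's inequality, $R\le4\varepsilon$ and $Y\le12nt$ hold together with probability at least $1/2$. Take
$$t=\min\Big\{\frac1{\sqrt N},\ \frac1{192\pi n(\varepsilon+\Delta)}\Big\}.$$
On that event the right side of (7) is at most $1/2$. The errors at the two targets $v\pm sx$ then sum to at least $1/2$.

Averaging over $s$ by (F1) gives $\varepsilon\ge c\sqrt N\,t$. Thus either $\varepsilon\ge c$ or $\varepsilon(\varepsilon+\Delta)\ge c_N/n$. The claim is immediate in the first case, and also when $\varepsilon>1/\sqrt n$. In the remaining case, $\varepsilon(1/\sqrt n+\Delta)\ge c_N/n$, which is the claim. $\square$

## 5. Related Work

If training examples are viewed as voters, independent training is the independence axiom of Arrow (1951). Several ingredients above come from this connection.

- For binary outputs without abstention, Arrow's theorem forces a transitive learner that respects unanimity to copy a single example.
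- Barberà and Sonnenschein (1978) showed that independent, unanimous randomized aggregation is described by a subadditive function on coalitions. This corresponds to (2) with $\Delta=0$. McLennan (1980) proved that the function is additive when the outputs come from a distribution on rankings of at least six alternatives.
- Nakamura (1979) characterized the absence of cycles through intersections of winning coalitions. Our description of acyclic learners is a version of his criterion without monotonicity.

These results describe admissible rules and do not concern learning from samples. To our knowledge, the extension formula (3) and the rates in Theorems 2–4 are new. The second moment method for planted distributions, used in Lemma 3, is standard in minimax testing (Ingster and Suslina, 2003).

Quantitative impossibility theorems (Kalai, 2002; Mossel, 2012; Filmus, 2026) relate the probability of an inconsistent outcome under random votes to the distance from degenerate rules such as dictatorships. We instead bound the size of the inconsistency and measure the cost in prediction error. Pennock et al. (2000) and Muandet (2022) apply Arrow-type axioms to ensembles and to learning across environments, and obtain qualitative impossibility results.

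Within label ranking, Clémençon and Vogel (2020) show that one-versus-one predictions are acyclic with high probability under noise conditions. Brinker et al. (2007) report that violations of (1) were infrequent in their experience. Both findings are compatible with ours, which concern guarantees for all training rankings. Cheng et al. (2010) remove cycles by abstention, choosing a threshold after inspecting the whole predicted relation. Theorem 2 gives the price of deciding on abstention separately for each pair.

## 6. Conclusions

We have determined how accurately linear preferences can be learned one pair at a time under a transitivity guarantee. The exponent of the optimal learning curve is $1/\min\{\lceil1/\Delta\rceil,N-1\}$, and the bounds match up to constant factors for every $\Delta<1$.

The cost is due to independence. Unconstrained binary learners achieve error $O(N/n)$ (Haussler et al., 1994). Replacing their predictions by a closest ranking at most doubles the number of wrong pairs, by the triangle inequality. A joint repair therefore keeps the fast rate, which no base learner with a nontrivial guarantee can do.

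Our lower bounds concern the pairwise outputs, and so matter when these are used as probabilities or as decisions. They do not limit the accuracy of the ranking obtained by voting. Our upper bounds assume noise-free targets and uniform instances, and the learners of Sections 3 and 4.2 enumerate separable subsets of the sample. It remains open to find the optimal rates under label noise, to attain the intermediate steps in time polynomial in $N$, and to remove the logarithmic gap in Theorem 4.

## References

Kenneth J. Arrow. *Social Choice and Individual Values.* Wiley, 1951.

Salvador Barberà and Hugo Sonnenschein. Preference aggregation with randomized social orderings. *Journal of Economic Theory*, 18:244–254, 1978.

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

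Klaus Brinker, Johannes Fürnkranz, and Eyke Hüllermeier. Label ranking by learning pairwise preferences. Technical Report TUD–KE–2007–01, TU Darmstadt, 2007.

Weiwei Cheng, Michaël Rademaker, Bernard De Baets, and Eyke Hüllermeier. Predicting partial orders: Ranking with abstention. In *Proceedings of ECML PKDD*, 2010.

Stephan Clémençon and Robin Vogel. A multiclass classification approach to label ranking. arXiv:2002.09420, 2020.

Yuval Filmus. Classification aggregation: a quantitative impossibility theorem. arXiv:2605.17136, 2026.

David Haussler, Nick Littlestone, and Manfred K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

Yuri I. Ingster and Irina A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

Gil Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics*, 29:412–426, 2002.

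Andrew McLennan. Randomized preference aggregation: Additivity of power and strategy proofness. *Journal of Economic Theory*, 22:1–11, 1980.

Elchanan Mossel. A quantitative Arrow theorem. *Probability Theory and Related Fields*, 154:49–88, 2012.

Krikamol Muandet. (Im)possibility of collective intelligence. arXiv:2206.02786, 2022.

Kenjiro Nakamura. The vetoers in a simple game with ordinal preferences. *International Journal of Game Theory*, 8:55–61, 1979.

David M. Pennock, Pedrito Maynard-Reid II, C. Lee Giles, and Eric Horvitz. A normative examination of ensemble learning algorithms. In *Proceedings of ICML*, 2000.
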